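# Limits of the guaranteed basin of attraction in data-based stabilization of expanding bilinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bisoffi, De Persis and Tesi stabilize an unknown single-input system $x^+=Ax+Bu+Dxu$ from open-loop data and a bound on $\|D\|$. They certify an ellipsoid in the basin of attraction through a linear matrix inequality (LMI) with one scalar parameter. We ask how much any other controller could add. We assume that $(A,B)$ is controllable, that the singular values of $A$ lie in a fixed compact subinterval of $(1,\infty)$, and that measurements are exact. The data, for instance an impulse response, determine $(A,B)$ but say nothing about $D$.

In dimension $n$, one LMI ellipsoid dilated by $O(\sqrt n)$ contains every set certified by any Lyapunov function common to all admissible $D$, and the order $\sqrt n$ is sharp. Learning a constant $D$ online can gain much more. For a cyclic plant with gain $a>1$, the optimal radius guaranteed for all admissible $D$ has order $a^{-2n}$ for the LMI, $a^{-3n/2}$ over all causal controllers, and $a^{-n}$ when $D$ is known. For every $\varepsilon>0$ we also construct a family, with a parameter $M\to\infty$, on which the LMI achieves order $M^{-2}$ and no causal controller exceeds order $M^{-2+\varepsilon}$, although knowing $D$ would give order $M^{-1}$.

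## 1. Introduction

A data-based controller for a nonlinear system usually comes with an inner estimate of its basin of attraction. A small estimate can have three causes: the design is conservative, the data are insufficient, or the plant is hard to control even with a perfect model. Only bounds that hold for all controllers can tell these causes apart.

For bilinear systems, Bisoffi, De Persis and Tesi [1] obtain a linear feedback and an ellipsoidal estimate from data and a norm bound on the bilinear matrix $D$. They build on the model-based design [2] and on Petersen's lemma [3]. They observe that linear feedback and ellipsoids are restrictive, and assess the loss relative to a model-based design on a planar example. Later work covers noisy data [4, 5], rational controllers from gain scheduling [6] or sum-of-squares programming [7], and online experiment design [8]; see [9] for a recent overview. To our knowledge, this literature does not bound the basin that an arbitrary controller could guarantee with the information used in [1].

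Bounds over all causal controllers are known for other questions. These include global adaptive stabilizability [10, 11], the worst-case peak of an uncertain scalar system [12], and the cost of learning to control a linear system, which can be exponential in the dimension [13, 14]. We borrow two ideas from this line of work. An adversary can postpone the choice of the dynamics in a direction until the state enters that direction [13], and chains make hard instances [14]. It is also well known that linear transient growth can combine with a nonlinearity to shrink a basin [15, 16].

The goal of this paper is to separate the three causes in the setting of [1]. We consider controllable single-input plants whose matrix $A$ is expanding, and exact data that determine only $(A,B)$. In normalized units, and with constants independent of the dimension $n$, we prove the following.

1. Nonlinear feedback and nonquadratic Lyapunov functions enlarge the estimate of [1] by a dilation of at most $O(\sqrt n)$, provided the Lyapunov function is common to all admissible $D$ (Proposition 1). This order is attained (Corollary 2).
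2. Even with $D$ known and unbounded inputs, the radius guaranteed for all admissible $D$ is $O(\sqrt n/|\det A|)$. If $[B\ \ AB]$ is well conditioned, it is also at most $O(\sqrt n)$ times the square root of the radius of [1] (Proposition 2 and Corollary 1).
3. For a cyclic plant with gain $a$, the optimal radius over all causal controllers has order $a^{-3n/2}$. This is exponentially larger than the radius $a^{-2n}$ of [1] and exponentially smaller than the model-based radius $a^{-n}$ (Proposition 3).
4. For other plants, almost the whole gap between the exponent of [1] and the model-based exponent is due to missing information, so that no causal controller can close it (Proposition 4).

The last two results are the main contribution. They concern a constant $D$, as in [1], and assume no form of Lyapunov certificate.

**Structure.** Section 2 formulates the problem. Section 3 proves the bounds that hold for all plants in our class. Section 4 analyzes the two families of examples.

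**Notation.** We write $|x|$ for the Euclidean norm, $\|A\|$ for the induced norm and $e_j$ for the coordinate vectors. The $j$-th component of the state at time $t$ is $x_j(t)$. For $P\succ0$, $\mathcal E(P):=\{x: x^\top P^{-1}x\le1\}$. The relation $\alpha\lesssim\beta$ means $\alpha\le C\beta$, where $C$ depends only on the numbers $a,b$ of Assumption 2 unless stated otherwise. We write $\alpha\asymp\beta$ if $\alpha\lesssim\beta\lesssim\alpha$.

## 2. System description and problem formulation

We study
$$x^+=Ax+Bu+Dxu,\qquad x\in\mathbb R^n,\quad u\in\mathbb R,\quad n\ge3. \tag{1}$$
The prior knowledge is that of [1].

**Assumption 1.** A number $\delta>0$ with $\|D\|\le\delta$ is known.

An open-loop experiment of length $T$ gives matrices $U_0$, $X_0$, $X_1$, $V_0$. Their columns are, respectively, $u(t)$, $x(t)$, $x(t+1)$, $x(t)u(t)$ for $0\le t<T$. A triple $(A,B,D)$ is *consistent* if $\|D\|\le\delta$ and $X_1=AX_0+BU_0+DV_0$. The design of [1] looks for scalars $\epsilon_1,\epsilon_2$ and matrices $Y$, $P=P^\top$ such that
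$$\begin{bmatrix}
-P&0&YU_0^\top&YX_1^\top&-\delta YV_0^\top\\
0&-\epsilon_1P&0&0&\delta\epsilon_1P\\
U_0Y^\top&0&-\epsilon_1&0&0\\
X_1Y^\top&0&0&-P+\epsilon_2I&0\\
-\delta V_0Y^\top&\delta\epsilon_1P&0&0&-\epsilon_2I
\end{bmatrix}\prec0,\qquad P=X_0Y^\top. \tag{2}$$
This is an LMI for fixed $\epsilon_1$.

**Fact 1** ([1, Prop. 1]). *Suppose that (2) holds, and let $K=U_0Y^\top P^{-1}$. For every consistent triple, the function $x^\top P^{-1}x$ strictly decreases along (1) with $u=Kx$ at every $x\in\mathcal E(P)\setminus\{0\}$.*

We restrict the plant and the data as follows.

**Assumption 2.** The pair $(A,B)$ is controllable, and $a|x|\le|Ax|\le b|x|$ for all $x$, where $1<a\le b$.

**Assumption 3.** The matrix $\left[\begin{smallmatrix}X_0\\U_0\end{smallmatrix}\right]$ has full row rank, and $V_0=0$.

By controllability, Assumption 3 holds for every impulse response of length $T\ge n+1$, that is, for $x(0)=0$, $u(0)\ne0$ and $u(t)=0$ for $t\ge1$. Under Assumption 3, the consistent triples are the true pair $(A,B)$ together with any $D$ satisfying $\|D\|\le\delta$.

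Assumptions 1–3 are in force unless stated otherwise. We also normalize
$$\delta=1,\qquad |B|=1.$$
To do so, multiply the state by $\lambda=\delta/|B|$ and the input by $\delta$. A solution $(P,Y,\epsilon_1,\epsilon_2)$ of (2) becomes $(\lambda^2P,\lambda Y,\delta^2\epsilon_1,\lambda^2\epsilon_2)$, by a block diagonal congruence. Radii in the original units are $|B|/\delta$ times those below.

A *controller* is any sequence of maps $u(t)=\pi_t(x(0),\dots,x(t))$. It may depend on $(A,B)$, and need not be continuous or bounded. We compare four radii.

- $r_{\rm LMI}$ is the supremum of $\sqrt{\lambda_{\min}(P)}$ over the solutions of (2).
- $r_{\rm rob}$ is the supremum of the radii of the balls centered at $0$ that lie in $\mathcal B_{\rm rob}$. Here $\mathcal B_{\rm rob}$ is the set of initial states from which some controller achieves $x(t)\to0$ when $D$ is replaced by an arbitrary unknown sequence $D_t$ with $\|D_t\|\le1$.
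- The data-based radius $r_{\rm DB}$ is the supremum of the $r$ for which one controller achieves $x(t)\to0$ for all $|x(0)|\le r$ and all *constant* $D$ with $\|D\|\le1$.
- The model-based radius $r_{\rm MB}$ is defined like $r_{\rm DB}$, except that the controller may depend on $D$.

By compactness, the decrease in Fact 1 is uniform over $\|D\|\le1$ and over $x\in\mathcal E(P)$ outside any neighborhood of $0$. Hence $\mathcal E(P)\subseteq\mathcal B_{\rm rob}$ for every solution of (2). A controller observes $x(0)$, so controllers for different initial states can be merged into one. Therefore
$$r_{\rm LMI}\le r_{\rm rob}\le r_{\rm DB}\le r_{\rm MB}. \tag{3}$$

**Problem 1.** Quantify the gaps in (3), and the gap between the ellipsoids of (2) and the set $\mathcal B_{\rm rob}$.

**Remark 1.** Suppose that a feedback and a function $V\ge0$ satisfy $V(x^+)\le V(x)-\kappa(|x|)$ on a sublevel set of $V$ for all $\|D\|\le1$, where $\kappa$ is strictly increasing and $\kappa(0)=0$. Then that sublevel set lies in $\mathcal B_{\rm rob}$. Thus $\mathcal B_{\rm rob}$ contains every estimate obtained from a common Lyapunov function, whether quadratic, polynomial or polyhedral.

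**Remark 2.** Our upper bounds on $\mathcal B_{\rm rob}$ and $r_{\rm DB}$ use only the fact that the experiment excludes no triple $(A,B,D')$ with $\|D'\|\le1$. This is also true of an arbitrary experiment with exact records if the designer must allow for a disturbance of norm $2\max_t|x(t)u(t)|$ in each sample. The upper bounds on $r_{\rm MB}$ do not depend on the experiment.

## 3. Bounds on the guaranteed basin of attraction

The bounds are expressed through the Gramian
$$W:=\sum_{k\ge1}A^{-k}BB^\top(A^{-k})^\top\succ0,\qquad \sigma:=\sqrt{\lambda_{\min}(W)},\qquad |x|_W:=\sqrt{x^\top W^{-1}x}.$$
It satisfies $AWA^\top=W+BB^\top$ and $W\preceq I/(a^2-1)$. By the identity, $|x|_W^2$ is the minimum of $|y|_W^2+u^2$ subject to $y-Bu=Ax$. Hence
$$|x|_W^2\le|Ax+Bu|_W^2+u^2\qquad\text{for all }x,u. \tag{4}$$

We first exhibit a solution of (2).

**Lemma 1.** *There is a solution of (2) with $P\succeq\frac18(a-1/a)^2\sigma^2W$.*

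*Proof.* Let $W_I:=\sum_{k\ge1}A^{-k}(A^{-k})^\top$, so that $AW_IA^\top=W_I+I$ and $0\prec W_I\preceq I/(a^2-1)$. Set
$$\epsilon_1:=\tfrac14(a-1/a)^2\sigma^2,\qquad \epsilon_2:=\frac{\epsilon_1^2}{a^2-1}=\frac{a^2-1}{4a^2}\,\epsilon_1\sigma^2,\qquad P:=\epsilon_1W-2\epsilon_2W_I.$$
Since $2\epsilon_2W_I\preceq\frac12\epsilon_1\sigma^2I$, we have $P\succeq\frac12\epsilon_1W\succ\epsilon_2I$. Also $\epsilon_1P\prec\epsilon_1^2W\preceq\epsilon_2I$.

Define $Z:=P-\epsilon_2I\succ0$, $H:=Z+\epsilon_1BB^\top$ and $K:=-\epsilon_1B^\top H^{-1}A$. Then $APA^\top=H-\epsilon_2I\prec H$ and $A+BK=ZH^{-1}A$. It follows that
$$\epsilon_1^{-1}K^\top K+(A+BK)^\top Z^{-1}(A+BK)=A^\top H^{-1}A\prec P^{-1}. \tag{5}$$

By Assumption 3 we can choose $Y$ with $X_0Y^\top=P$ and $U_0Y^\top=KP$, and then $X_1Y^\top=(A+BK)P$. As $V_0=0$, the matrix in (2) splits into the blocks with indices $\{1,3,4\}$ and $\{2,5\}$. By Schur's complement, the first is negative definite by (5), and the second because $\epsilon_1P\prec\epsilon_2I$. ∎

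For the converse we use a discounted norm on sequences. Let
$$s:=1+\frac{a-1}{(a+1)n},\qquad \|y\|_s^2:=\sum_{t\ge0}s^{-2t}|y(t)|^2.$$
Then $a-s\ge(a-1)/2$ and $\sum_ts^{-2t}\lesssim n$. The next lemma shows that discounting at this rate changes the minimum control energy by at most a constant factor. Its proof is the classical Bernstein–Walsh argument for rational functions [17].

**Lemma 2.** *Every bounded scalar sequence $u$ satisfies*
$$\Big|\sum_{t\ge0}A^{-t-1}Bu(t)\Big|_W\le8\|u\|_s\lesssim\sqrt n\,\sup_t|u(t)|.$$

*Proof.* Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$, so that $|\lambda_i|\ge a$. For $q\in\mathbb R^n$, define
$$\chi(z):=q^\top(A-zI)^{-1}B,\qquad \phi(z):=\prod_{i=1}^n\frac{\bar\lambda_iz-1}{\lambda_i-z}.$$
The identity $|\bar\lambda z-1|^2-|\lambda-z|^2=(|\lambda|^2-1)(|z|^2-1)$ shows that $|\phi|=1$ on $|z|=1$. It also shows that on $|z|=s$ the $i$-th factor has modulus at most
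$$\frac{|\lambda_i|s-1}{|\lambda_i|-s}\le1+\frac{(a+1)(s-1)}{a-s}\le1+\frac2n.$$
Hence $|\phi|<8$ on $|z|=s$.

The function $\chi/\phi$ has all its poles in $|z|<1$ and vanishes at infinity. It is thus a power series in $1/z$, and its mean square on $|z|=s$ is at most that on $|z|=1$. Since $\chi(z)=\sum_tz^tq^\top A^{-t-1}B$ for $|z|<a$, Parseval's identity gives
$$\sum_{t\ge0}s^{2t}(q^\top A^{-t-1}B)^2\le64\,q^\top Wq.$$
For $y:=\sum_tA^{-t-1}Bu(t)$, the Cauchy–Schwarz inequality now gives $|q^\top y|\le8\sqrt{q^\top Wq}\,\|u\|_s$. Take $q=W^{-1}y$. ∎

We can now compare the ellipsoid of Lemma 1 with the whole robust basin. John's ellipsoid theorem does not give this comparison, because $\mathcal B_{\rm rob}$ is not known to be convex and the ellipsoid has to solve (2).

**Proposition 1.** *Under Assumptions 1–3, there are $c,C>0$ depending only on $a,b$, and a solution of (2), such that*
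$$c\,\sigma\,\mathcal E(W)\subseteq\mathcal E(P)\subseteq\mathcal B_{\rm rob}\subseteq C\sqrt n\,\sigma\,\mathcal E(W).$$
*In particular, $\mathcal B_{\rm rob}\subseteq(C/c)\sqrt n\,\mathcal E(P)$ and $\sigma^2\lesssim r_{\rm LMI}\le r_{\rm rob}\lesssim\sqrt n\,\sigma^2$.*

*Proof.* Only the last inclusion remains to be proved. If $|x|\ge1$, the admissible matrix $D_t=-Bx^\top/|x|^2$ cancels the input and gives $x^+=Ax$. Repeating this choice makes the state diverge. Hence
$$\mathcal B_{\rm rob}\subseteq\{x:|x|<1\}. \tag{6}$$

Fix $x(0)\in\mathcal B_{\rm rob}$ and a controller that succeeds from it. Every state reached under this controller also lies in $\mathcal B_{\rm rob}$. Let $v$ be a unit vector with $Wv=\sigma^2v$. Choose $D_t=\pm\frac12vx(t)^\top/|x(t)|$, or $D_t=0$ if $x(t)=0$. Then
$$x(t+1)=Ax(t)+Bu(t)+w(t),\qquad w(t)=\pm\tfrac12|x(t)|\,u(t)\,v.$$
At each time, select the sign so that $w(t)^\top W^{-1}(Ax(t)+Bu(t))\ge0$. With $E(t):=|x(t)|_W^2$, inequality (4) yields
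$$E(t+1)\ge E(t)-u(t)^2+\sigma^{-2}|w(t)|^2. \tag{7}$$
By (6), $|w(t)|\le\frac12|u(t)|$, so
$$\tfrac12|u(t)|\le|x(t+1)-Ax(t)|\le\tfrac32|u(t)|. \tag{8}$$
In particular, $x$, $u$ and $w$ are bounded.

Since $E(t)\to0$, the sequence $E$ attains its maximum. It suffices to bound this maximum, so we move the time origin there. Then
$$\sum_ts^{-2t}\big(E(t+1)-E(t)\big)=-E(0)+(1-s^{-2})\sum_ts^{-2t}E(t+1)\le0,$$
and (7) gives
$$\|w\|_s\le\sigma\|u\|_s. \tag{9}$$

Note that $\|x(\cdot+1)\|_s\le s\|x\|_s$. The left inequality in (8) thus gives $\|u\|_s\le2(s+b)\|x\|_s\le4b\|x\|_s$. The right inequality gives
$$a|x(t)|^2\le|x(t)||x(t+1)|+3|w(t)|.$$
Multiply this by $s^{-2t}$, sum over $t$, and use the Cauchy–Schwarz inequality:
$$(a-s)\|x\|_s^2\le3\sum_ts^{-2t}|w(t)|\lesssim\sqrt n\,\|w\|_s.$$
Together with (9), these estimates give $\|u\|_s^2\lesssim\sqrt n\,\sigma\|u\|_s$, that is, $\|u\|_s\lesssim\sqrt n\,\sigma$.

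Finally, $x(0)=-\sum_tA^{-t-1}(Bu(t)+w(t))$. By Lemma 2, the Cauchy–Schwarz inequality and (9),
$$|x(0)|_W\le8\|u\|_s+\frac1\sigma\sum_ta^{-t-1}|w(t)|\le\Big(8+\frac1{\sqrt{a^2-s^2}}\Big)\|u\|_s\lesssim\sqrt n\,\sigma.\qquad∎$$

The bound (6) relied on changing $D$ at every step. The next lemma provides a substitute with a constant $D$. The idea is to make the input act almost tangentially to a family of concentric spheres, so that no input can offset the expansion far from the origin. Define
$$\eta:=\sqrt{1-1/a},\qquad R:=\frac{4b}{\sqrt a-1},\qquad p:=A^{-1}B,\qquad \hat p:=\frac p{|p|}.$$

**Lemma 3.** *Let $q$ be a unit vector orthogonal to $p$, and let $h$ be orthogonal to $q$ with $|h|\le\eta$. Set*
$$J:=\hat p\,(q+h)^\top-q\,\hat p^\top,\qquad D:=\frac1{2b}AJ.$$
*Then $\|D\|\le1$. For every input, each solution of (1) that converges to $0$ satisfies $|x(t)|\le R$ for all $t$.*

*Proof.* We have $\|J\|\le1+|h|\le2$, so $\|D\|\le1$. Let $\beta:=2b|p|\le2b/a$ and $y:=x+\beta q$. Since $Jq=\hat p$, system (1) reads
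$$x^+=A\Big(y+\frac u{2b}Jy-\beta q\Big).$$
Now $y^\top Jy=(\hat p^\top y)(h^\top y)$ and $|\hat p^\top y|=|q^\top Jy|\le|Jy|$. Hence $|y^\top Jy|\le\eta|y||Jy|$, and for every real $\lambda$,
$$|y+\lambda Jy|^2\ge(1-\eta^2)|y|^2=|y|^2/a.$$
It follows that $|x^+|\ge\sqrt a\,|y|-a\beta\ge\sqrt a\,|x|-4b$. Equivalently, $|x^+|-R\ge\sqrt a\,(|x|-R)$, so a solution that leaves the ball of radius $R$ diverges. ∎

Such a matrix $D$ acts like an input saturation, which limits model-based design as well.

**Proposition 2.** *Let Assumptions 1 and 2 hold, and let $\vartheta>0$ be the smallest singular value of $[B\ \ AB]$. Then*
$$r_{\rm MB}\lesssim\sqrt n\,\min\Big\{\frac\sigma\vartheta,\ \frac1{|\det A|}\Big\}.$$

*Proof.* Apply Lemma 3 with $h=0$ and a vector $q$ chosen below. Along a convergent solution, $y(t):=A^{-1}x(t+1)-x(t)$ lies in $\operatorname{span}\{p,q\}$ and satisfies $|y(t)|\le2R$. Moreover, $x(0)=-\sum_tA^{-t}y(t)$.

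For the first bound, take $q\in\operatorname{span}\{A^{-1}B,A^{-2}B\}$. Write $y(t)=\mu(t)A^{-1}B+\nu(t)A^{-2}B$. Multiplying by $A^2$ shows that $|\mu(t)|,|\nu(t)|\le2Rb^2/\vartheta$. With $\nu(-1):=0$,
$$x(0)=-\sum_tA^{-t-1}B\big(\mu(t)+\nu(t-1)\big).$$
Lemma 2 gives $|x(0)|_W\lesssim\sqrt n/\vartheta$. Taking $x(0)$ along an eigenvector of $W$ for the eigenvalue $\sigma^2$ proves the first bound.

For the second bound, let $\mathcal F$ be a two-dimensional real invariant subspace of $A$, which exists by the real Schur form. Take $q\in\mathcal F$ orthogonal to $p$. The coefficient of $p$ in $y(t)$ has modulus at most $2R/|p|\le2Rb$, and $A^{-t}q\in\mathcal F$. Lemma 2 therefore gives
$$|\xi^\top x(0)|\lesssim\sqrt n\,\sqrt{\xi^\top W\xi}\qquad\text{for all }\xi\perp\mathcal F.$$
Let the rows of $\Pi$ form an orthonormal basis of $\mathcal F^\perp$, and put $\bar A:=\Pi A\Pi^\top$, $\bar B:=\Pi B$, $\bar W:=\Pi W\Pi^\top$. We have shown that $r_{\rm MB}^2\lesssim n\,\lambda_{\min}(\bar W)$.

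Since $\Pi A=\bar A\Pi$, we have $\bar A\bar W\bar A^\top=\bar W+\bar B\bar B^\top$. Taking determinants,
$$(\det\bar A)^2=1+\bar B^\top\bar W^{-1}\bar B\le1+\frac1{\lambda_{\min}(\bar W)}\lesssim\frac1{\lambda_{\min}(\bar W)}.$$
The second bound follows because $|\det A|\le b^2|\det\bar A|$. ∎

Propositions 1 and 2 limit what any experiment and any design can add to the radius of [1], if the guarantee is to hold for all admissible $D$.

**Corollary 1.** *Under Assumptions 1–3, $r_{\rm MB}\lesssim\vartheta^{-1}\sqrt{n\,r_{\rm LMI}}$.*

## 4. Examples

We now locate $r_{\rm DB}$ between these bounds for two families. Both consist of *chains*, by which we mean plants that satisfy Assumption 2 and have the form
$$A=\sum_{j=1}^{n-1}a_je_{j+1}e_j^\top+e_1f^\top,\qquad B=e_1,\qquad b\ge a_1\ge\dots\ge a_{n-1}\ge a. \tag{10}$$
Any pair of this form is controllable. We set $a_n:=a_{n-1}$ and
$$G_0:=1,\qquad G_t:=a_1\cdots a_t,\qquad M:=G_{n-1},\qquad \gamma:=\frac a{a-1}.$$
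Thus $M$ is the total gain of the chain, and $\sum_{t<n}G_t\le\gamma M$.

The simplest chain is the *ring*
$$A=aS,\qquad B=e_1, \tag{11}$$
where $Se_j=e_{j+1}$ for $j<n$ and $Se_n=e_1$. For the ring, $b=a$ and $M=a^{n-1}$.

### 4.1. Model-based solution

A controller that knows $D$ can compensate in advance for the bilinear terms that its later inputs will cause.

**Lemma 4.** *For a chain, $\sigma\gtrsim1/M$. Moreover, let $\|D\|\le1$ and $|x(0)|\le1/(10b\gamma M)$. Then some input steers (1) to $x(n)=0$, with $|x(t)|\le2M|x(0)|$ along the way.*

*Proof.* Let $r:=|x(0)|$, for now arbitrary. Consider the compact convex set $\Omega$ of sequences $w(0),\dots,w(n-1)\in\mathbb R^n$ with $\sum_t|w(t)|/G_{t+1}\le r$. For $w\in\Omega$, exactly one input sequence steers $x^+=Ax+Bu+w$ from $x(0)$ to $x(n)=0$. This input and its state sequence are affine in $w$.

Write $x(t)=x'(t)+x''(t)$, where $x'(t)$ holds the components $1,\dots,t$ and $x''(t)$ holds the others. Since the gains $a_j$ are nonincreasing, (10) gives, for $0\le t<n$,
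$$|x''(t+1)|\le a_{t+1}|x''(t)|+|w(t)|,\qquad a_{t+1}|x'(t)|\le|x'(t+1)|+|w(t)|.$$
Divide both inequalities by $G_{t+1}$. Sum the first forward from $|x''(0)|=r$ and the second backward from $x'(n)=0$. This yields $|x(t)|\le2G_tr$, and then
$$|u(t)|\le|x(t+1)|+b|x(t)|+|w(t)|\le5b\,G_{t+1}r.$$

For $w=0$, iterating (4) gives $|x(0)|_W^2\le\sum_tu(t)^2\lesssim M^2r^2$. Hence $\sigma\gtrsim1/M$.

For general $w\in\Omega$,
$$\sum_{t<n}\frac{|Dx(t)u(t)|}{G_{t+1}}\le10b\gamma Mr^2.$$
If $r\le1/(10b\gamma M)$, the continuous map $w\mapsto(Dx(t)u(t))_{t<n}$ therefore sends $\Omega$ into itself. By Brouwer's theorem it has a fixed point, which gives the required solution of (1). ∎

By Lemma 4 and Proposition 1, every chain satisfies
$$r_{\rm LMI}\gtrsim M^{-2},\qquad r_{\rm MB}\gtrsim M^{-1}. \tag{12}$$

### 4.2. Data-based solution

We first bound what any controller can do without knowing $D$. An initial state $re_1$ travels along the chain and enters a new coordinate at each step. We arrange that every $k$ steps the controller has to cancel a large term just when the input gain depends on a column of $D$ that has not yet affected the trajectory.

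**Lemma 5.** *Let $m\ge1$ and $k\ge2$ be integers such that either $m=1$ and $k=n$, or $mk\le n-2$. Consider a chain in which $f_k,f_n\ge1$ and all other entries of $f$ vanish. Then*
$$r_{\rm MB}\lesssim M^{-1},\qquad r_{\rm DB}\lesssim\sqrt m\,\big(M\,G_{k-1}^{2m}\big)^{-1/(m+1)}.$$

*Proof.* Since $Ae_n=f_ne_1$, we have $\hat p=e_n$. For $\theta\in\{-1,1\}^m$, apply Lemma 3 with
$$q=e_{n-1},\qquad h=\frac\eta{\sqrt m}\sum_{i=1}^m\theta_ie_{ik},$$
and call the resulting matrix $D_\theta$. System (1) becomes
$$\begin{aligned}
x_1^+&=f^\top x+u\Big(1+\frac{f_n}{2b}(x_{n-1}+h^\top x)\Big),\\
x_{j+1}^+&=a_jx_j\qquad(1\le j\le n-2),\\
x_n^+&=a_{n-1}\Big(x_{n-1}-\frac{u\,x_n}{2b}\Big).
\end{aligned}\tag{13}$$
In particular, $x_{n-1}(t+n-2)=G_{n-2}\,x_1(t)$. By Lemma 3, every convergent solution satisfies
$$|x(t)|\le R,\qquad |x_1(t)|\le bR/M\qquad\text{for all }t. \tag{14}$$
Taking $t=0$ proves the bound on $r_{\rm MB}$.

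Now suppose that one controller drives $x(0)=re_1$, with $r>0$, to the origin for every $\theta$. Whatever the inputs, induction on (13) gives
$$x_{t+1}(t)=G_tr,\qquad x_j(t)=0\ \text{ for }j>t+1,\qquad 0\le t\le n-1. \tag{15}$$
Thus the term $ux_n$ vanishes for $t\le n-2$. The sign $\theta_i$ enters (13) only through $\theta_ix_{ik}(t)$, which vanishes for $t<ik-1$. Consequently, the states and inputs up to time $ik-1$ depend only on $\theta_1,\dots,\theta_{i-1}$, and $x(ik)$ depends only on $\theta_1,\dots,\theta_i$.

We choose the signs one after the other. Suppose that $\theta_1,\dots,\theta_{i-1}$ are fixed, and let $t=ik-1$. Since either $k=n$ or $x_n(t)=0$,
$$\varphi:=f^\top x(t)=f_kx_k(t)=f_kG_{k-1}\,x_1((i-1)k).$$
By (13) and (15), the values of $x_1(ik)$ for $\theta_i=\pm1$ are
$$y_\pm=\varphi+u(t)(g\pm\psi),\qquad \psi:=\frac{f_n\eta}{2b\sqrt m}\,G_{ik-1}r,$$
where $\varphi$, $g$ and $u(t)$ do not depend on $\theta_i$. The number $g\pm\psi$ is the first entry of $B+D_\theta x(t)$, so $|g\pm\psi|\le1+R$ by (14). Eliminating $u(t)$ gives
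$$(g+\psi)y_--(g-\psi)y_+=2\psi\varphi.$$
Hence one choice of $\theta_i$ yields
$$|x_1(ik)|\ge\frac{\psi|\varphi|}{1+R}\ge c_mG_{k-1}^2\,r\,|x_1((i-1)k)|,\qquad c_m:=\frac\eta{2b\sqrt m\,(1+R)}.$$

After $m$ choices we have a single constant matrix $D_\theta$ for which $|x_1(mk)|\ge r\,(c_mG_{k-1}^2r)^m$. By (14), this is at most $bR/M$. Solving for $r$ proves the bound on $r_{\rm DB}$. ∎

For the ring, $m=1$ and $k=n$ give $r_{\rm DB}\lesssim a^{-3n/2}$. The next lemma attains this order. The controller cancels the initial state as if $D$ were zero while sending a probe around the ring. It then identifies $D$ and removes the remaining error by Lemma 4.

**Lemma 6.** *For the ring, there is a controller with the following property. For every constant $D$ with $\|D\|\le1$ and every initial state with*
$$|x(0)|\le\frac{a^{-3n/2}}{64a\gamma^3},$$
*it achieves $x(t)=0$ for $t\ge2n+1$, and $\sup_t|x(t)|\lesssim a^{3n/2}|x(0)|$.*

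*Proof.* If $x(0)=0$, apply $u=0$. Otherwise, let $r:=|x(0)|$. Choose a vector $\zeta$ with no zero entry such that $|\zeta-x(0)|\le r^2$, so that $|\zeta|\le2r$. The size of the probe is
$$\rho:=4\gamma r\le\frac{a^{-3n/2}}{16a\gamma^2}. \tag{16}$$
For $0\le t\le n$, apply $u(t)=a^{t+1}\omega_t$, where
$$\omega_0:=\rho-\zeta_n,\qquad \omega_t:=-\zeta_{n-t}\quad(1\le t<n),\qquad \omega_n:=-\rho.$$

*Size of the state.* With $e_0:=e_n$, the variable $z(t):=A^{-t}x(t)$ obeys
$$z(t+1)=z(t)+\omega_te_{n-t}+a^t\omega_t\,S^{-t-1}DS^tz(t).$$
We compare it with $\bar z(t):=\zeta+\sum_{\tau<t}\omega_\tau e_{n-\tau}$, which satisfies
$$\bar z(t)=\rho e_n+\sum_{j=1}^{n-t}\zeta_je_j\quad(1\le t\le n),\qquad \bar z(n+1)=0.$$
Both $|\omega_t|$ and $|\bar z(t)|$ are at most $2\rho$. The error $d(t):=|z(t)-\bar z(t)|$ thus satisfies $d(0)\le(2\rho)^2$ and
$$2\rho+d(t+1)\le(1+2\rho a^t)\,(2\rho+d(t)).$$
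Since $1+\sum_{\tau<t}a^\tau\le\gamma a^t$, we obtain $2\rho+d(t)\le2\rho\exp(2\rho\gamma a^t)$. By (16), the exponent is at most $1$ for $t\le n+1$. As $\exp(y)\le1+2y$ on $[0,1]$,
$$d(t)\le8\gamma a^t\rho^2\qquad(0\le t\le n+1). \tag{17}$$
In particular,
$$|x(n+1)|\le8\gamma a^{2n+2}\rho^2\le\frac{a^{-n}}{32\gamma^3}\le\frac1{10b\gamma M}. \tag{18}$$

*Identification.* For $1\le t\le n$,
$$a^{-t}x(t)=S^tz(t)=\rho e_t+\sum_{j=1}^{n-t}\zeta_je_{t+j}+S^t\big(z(t)-\bar z(t)\big).$$
Write the matrix with these $n$ columns as $\rho I+\Delta$. Consider the norm $|y|_*:=\sum_ia^{-i/2}|y_i|$, which satisfies $|y|_*\le|y|/\sqrt{a-1}\le\gamma|y|$. By (16) and (17), the induced norm of $\Delta$ is
$$\max_{1\le t\le n}a^{t/2}|\Delta e_t|_*\le2\gamma r+8\gamma^2a^{3n/2}\rho^2\le\frac\rho2+\frac\rho{2a}<\rho.$$
Hence $x(1),\dots,x(n)$ form a basis. The inputs $u(1),\dots,u(n)$ are nonzero, so the equations
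$$Dx(t)=\frac{x(t+1)-Ax(t)-Bu(t)}{u(t)}\qquad(1\le t\le n)$$
determine $D$ at time $n+1$.

*Steering.* By (18), the controller can now apply the input of Lemma 4. It reaches $x(2n+1)=0$ and applies $u=0$ from then on. Up to time $n+1$, we have $|x(t)|\le6a^{n+1}\rho$. Afterwards, $|x(t)|\le2M|x(n+1)|\lesssim a^{3n}\rho^2\lesssim a^{3n/2}r$. ∎

### 4.3. Comparison with the LMI solution

For the ring, the robust basin is a box up to a constant factor. The next lemma also shows that richer data cannot improve the order of the radius certified by (2), as long as $\delta$ is unchanged.

**Lemma 7.** *For the ring, let $\mathcal Q:=\{x:|x_j|\le a^{j-2n}\text{ for all }j\}$.*

*(i) We have $\frac1{2\gamma^3}\mathcal Q\subseteq\mathcal B_{\rm rob}\subseteq\mathcal Q$.*

*(ii) Let the data be generated by the ring with any $\|D\|\le1$, without requiring Assumption 3. Then every solution of (2) satisfies $\sqrt{\lambda_{\min}(P)}<a^{1-n}/(a^n-1)$.*

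*Proof.* (i) Let $\ell:=\sup\{|x_1|:x\in\mathcal B_{\rm rob}\}$, which is finite by (6). Take $x\in\mathcal B_{\rm rob}$, a controller that succeeds from it, and an index $j$. After $n-j$ steps with $D_t=0$, the last component of the state is $\xi=a^{n-j}x_j$, and $|\xi|<1$ by (6).

The choices $D_t=\pm e_1e_n^\top$ then lead to two states of $\mathcal B_{\rm rob}$ with first components $y_\pm=a\xi+u(1\pm\xi)$. Hence
$$2a\xi^2=(1+\xi)y_--(1-\xi)y_+\le2\ell.$$
For $j=1$, taking the supremum over $x$ gives $a^{2n-1}\ell^2\le\ell$, so $\ell\le a^{1-2n}$. For general $j$ we conclude that $|\xi|\le a^{-n}$, which means $x\in\mathcal Q$.

For the other inclusion, take $u=-ax_n$ and $V(x):=\max_j|x_j|/(a^j-1)$. Suppose that $V(x)\le a^{-2n}/(2\gamma^2)$. Then
$$|D_txu|\le\gamma a^{2n+1}V(x)^2\le\tfrac{a-1}2V(x).$$
For every $j$ it follows that
$$|x_j^+|\le(a^j-a)V(x)+\tfrac{a-1}2V(x)=\big(a^j-1-\tfrac{a-1}2\big)V(x).$$
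Thus $V$ decreases geometrically on this sublevel set, which contains $\frac1{2\gamma^3}\mathcal Q$.

(ii) Let $r:=\sqrt{\lambda_{\min}(P)}$, and let $K$ be as in Fact 1. The principal submatrices of (2) with block indices $\{1,3\}$, $\{2,5\}$ and $\{4\}$ give $KPK^\top<\epsilon_1$ and $\epsilon_1P\prec\epsilon_2I\prec P$. Therefore
$$KPK^\top\,\lambda_{\max}(P)<r^2. \tag{19}$$
Letting $x\to0$ along rays in Fact 1 shows that $\mathcal E(P)$ is invariant under $A+BK$.

Consider the solution of this linear closed loop from $re_1\in\mathcal E(P)$. It has $x_n(n-1)=a^{n-1}r$, so $\sqrt{\lambda_{\max}(P)}\ge a^{n-1}r$. It is bounded and satisfies $x_1(t+n)=a^nx_1(t)+u(t+n-1)$, so
$$(a^n-1)r\le\sup_t|u(t)|\le\sqrt{KPK^\top}.$$
Substituting both estimates in (19) proves (ii). ∎

We can now state the first of the two main results.

**Proposition 3.** *For the ring (11) under Assumptions 1 and 3, with constants depending only on $a>1$,*
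$$r_{\rm LMI}\asymp r_{\rm rob}\asymp a^{-2n},\qquad r_{\rm DB}\asymp a^{-3n/2},\qquad r_{\rm MB}\asymp a^{-n}.$$

*Proof.* The lower bounds follow from (3), (12) and Lemma 6. The upper bounds follow from (3), Lemma 7(i), and Lemma 5 with $m=1$ and $k=n$. ∎

The ring has $\vartheta=1$ and $|\det A|=a^n$. It therefore attains Proposition 2 and Corollary 1 up to the factor $\sqrt n$. It also shows that the dilation in Proposition 1 has the right order.

**Corollary 2.** *For the ring, if $P\succ0$ and $\mathcal E(P)\subseteq\mathcal B_{\rm rob}\subseteq\lambda\,\mathcal E(P)$ with $\lambda>0$, then $\lambda\ge\sqrt n/(2\gamma^3)$.*

*Proof.* Rescale the coordinates so that $\mathcal Q=[-1,1]^n$. By Lemma 7(i), $P_{jj}\le1$, and hence $(P^{-1})_{jj}\ge1$. The average of $x^\top P^{-1}x$ over the vertices of $\mathcal Q$ is $\operatorname{tr}P^{-1}\ge n$. Each vertex divided by $2\gamma^3$ lies in $\lambda\,\mathcal E(P)$, which gives the claim. ∎

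On the ring, the adversary of Lemma 5 surprises the controller once. A fast section followed by a long slow section lets it do so many times. This gives the second main result.

**Proposition 4.** *For every $\varepsilon>0$ there are a number $b$ and a sequence of chains with $M\to\infty$, all satisfying Assumption 2 with $a=2$ and this $b$, such that under Assumptions 1 and 3,*
$$M^{-2}\lesssim r_{\rm LMI}\le r_{\rm DB}\lesssim M^{-2+\varepsilon},\qquad r_{\rm MB}\asymp M^{-1}.$$
*The constants depend only on $\varepsilon$.*

*Proof.* Fix $m\ge1$ with $3/(m+1)\le\varepsilon$, and put $\alpha:=3^{m^2}$. For $k\ge2$, take in (10)
$$n=mk+2,\qquad a_j=\alpha\ \ (j<k),\qquad a_j=3\ \ (j\ge k),\qquad f=e_k+3e_n.$$
The matrix $A-e_1e_k^\top$ is a weighted cyclic shift with weights in $[3,\alpha]$. Hence Assumption 2 holds with $a=2$ and $b=\alpha+1$. The lower bounds follow from (12), and the upper bound on $r_{\rm MB}$ follows from Lemma 5.

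Since $G_{k-1}=3^{m^2(k-1)}$ and $n-k\le mk$,
$$M=3^{n-k}G_{k-1}\le3^m\,G_{k-1}^{1+1/m}.$$
Thus $G_{k-1}\gtrsim M^{m/(m+1)}\ge M^{1-1/m}$. Lemma 5 then gives
$$r_{\rm DB}\lesssim M^{-(2m-1)/(m+1)}=M^{-2+3/(m+1)}\le M^{-2+\varepsilon}.$$
Finally, $M\to\infty$ as $k\to\infty$. ∎

### 4.4. Discussion

The restrictions to linear feedback and ellipsoids, together with the two uses of Petersen's lemma in [1], cost a dilation of at most order $\sqrt n$ under our assumptions. The common Lyapunov function can cost far more. On the ring, giving it up and learning $D$ online gains a factor of order $a^{n/2}$ in radius. Knowing $D$ beforehand gains a further factor of order $a^{n/2}$, which no causal controller can recover from the given data.

Proposition 4 shows that no gain in the exponent is available uniformly over expanding plants. For every $\theta<1$, it gives a family with fixed $a,b$ on which $r_{\rm DB}/r_{\rm LMI}^{\theta}\to0$. The plants in this family are not inherently that hard to control, since each consistent plant on its own can be steered to the origin from a ball of radius of order $M^{-1}$.

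The results have limits. Assumption 2 excludes stable modes, and thus the planar example of [1]. The upper bounds on $r_{\rm rob}$ and $r_{\rm DB}$ need not hold for data that reveal part of $D$. The controller of Lemma 6 needs exact measurements and solves a fixed-point equation, and we make no claim about its cost or its sensitivity to noise. The order $\sqrt n$ is shown to be sharp only for the set inclusion in Proposition 1, and not for the radius bounds in Propositions 1 and 2.

## 5. Conclusions

For controllable, expanding, single-input bilinear systems and data that determine only the linear part, the ellipsoid of [1] is optimal among common-Lyapunov estimates up to a dilation of sharp order $\sqrt n$. Over all causal controllers, the exponent $2$ of its radius improves to exactly $3/2$ on the ring. On other plants it cannot be improved by more than any prescribed $\varepsilon$. In both cases the model-based exponent is $1$.

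It remains open to determine $r_{\rm DB}$ for a general pair $(A,B)$, and to find how it grows when the experiment reveals $D$ only in part.
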